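# Extremiles: When, and how fast, their estimators become Gaussian in the tail

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sample extremiles of intermediate level are known to be asymptotically normal for smooth Pareto-type distributions with tail index below 1/2, under a second-order condition and a restriction on the level. We replace these assumptions by a necessary and sufficient criterion, valid for independent observations from any nondegenerate integrable distribution and for any intermediate level. It combines a negligibility condition on the largest observations with an integral test of Kolmogorov type. The test can fail even for a bounded distribution with a smooth density. Within the maximum domains of attraction, the criterion holds exactly when the extreme-value index satisfies $\gamma\le 1/2$, and studentization then gives valid confidence intervals. For $\gamma<1/2$ we also find the exact order of the error in the normal approximation of the standardized L- and M-estimators, without smoothness or second-order assumptions.

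## 1 Introduction

Let $Y$ be an integrable random variable with distribution function $F$ and quantile function $u\mapsto q_u$. Its extremile of level $\tau\in[1/2,1)$ is

$$\xi_\tau=\int_0^1 q_u\,d\big(u^{r(\tau)}\big),\qquad r(\tau)=\frac{\log(1/2)}{\log\tau}. \tag{1}$$

For integer $r(\tau)$, this is the expected maximum of $r(\tau)$ independent copies of $Y$. Daouia, Gijbels and Stupfler (2019), hereafter DGS, developed extremiles as least squares counterparts of quantiles and as coherent risk measures. Later work covers regression (Daouia *et al.*, 2022) and, at fixed levels, general loss functions (Debrauwer *et al.*, 2024) and random vectors (Merlo *et al.*, 2026).

Tail inference rests on *intermediate* levels, for which $\tau_n\to1$ and $n(1-\tau_n)\to\infty$. Theorem 4 of DGS shows that their L-, LM- and M-estimators then satisfy

$$\sqrt{n(1-\tau_n)}\left(\frac{\widehat\xi_{\tau_n}}{\xi_{\tau_n}}-1\right)\xrightarrow{d}\mathcal N\left(0,\frac{\gamma^2\log 2}{\Gamma(1-\gamma)^2}\,\Sigma(\gamma)\right), \tag{2}$$

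where $\Sigma(\gamma)=\int_0^\infty\!\int_0^\infty e^{-x-y}(xy)^{-\gamma-1}(x\wedge y)\,dx\,dy$. That theorem assumes a Pareto-type tail of index $0<\gamma<1/2$, second-order regular variation, and a bias condition on $\tau_n$. It also needs a twice differentiable $F$, a global bound involving the derivative of the density, and a von Mises condition. It says nothing about necessity or about the accuracy of (2).

Necessary and sufficient conditions exist for related statistics. Mason and Shorack (1992) treat L-statistics with a fixed, regularly varying score function. Csörgő, Haeusler and Mason (1991) treat sums of upper order statistics, and Viharos (1991) treats weighted versions of such sums. Sample extremiles are also close to the U-statistics of growing degree studied under extreme-value assumptions by Wager (2014) and Oorschot *et al.* (2023). The particular difficulty here is that the extremile weights decay geometrically in the rank. Far enough from the maximum, an ordinary fluctuation in the rank of an observation changes its weight by a large factor, and linearization breaks down.

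Our main result, Theorem 1, characterizes asymptotic normality for every nondegenerate integrable $F$ and every intermediate level. One of its two conditions is of the classical Lévy–Feller kind. The other is an integral test that determines when the random weights can be linearized. To our knowledge it has no counterpart in the results above. Theorem 2 shows that, within the maximum domains of attraction, normality holds if and only if $\gamma\le1/2$. In particular, (2) needs none of the smoothness, von Mises, second-order or bias conditions.

Theorem 3 gives matching upper and lower bounds for the error of the normal approximation when $\gamma<1/2$. Berry–Esseen bounds are available at certain fixed levels (DGS, Theorem 1), for slightly trimmed sums (Gribkova and Helmers, 2011), and for L-statistics with a Lipschitz score (Chen and Shao, 2007, Theorem 3.3). The last bound involves the Lipschitz constant, here of order $r(\tau_n)^2$, and does not give the correct rate. Our upper bound uses instead the general inequality of Chen and Shao. The lower bound is in the spirit of the reverse inequality of Hall and Barbour (1984) for independent sums.

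Section 2 introduces the estimators and the two conditions. Section 3 states the results and Section 4 discusses them. The proofs follow as supplementary material.

## 2 The extremile and its tail profile

### 2.1 Definition and estimators

Throughout, $Y_1,\dots,Y_n$ are independent copies of a nonconstant $Y$ with $\mathbb E|Y|<\infty$, and $\tau_n$ is intermediate. We take (1) as the definition of the extremile, so $F$ need not be continuous. Put

$$r=r(\tau_n),\qquad k=\frac nr\sim\frac{n(1-\tau_n)}{\log 2},\qquad \xi=\xi_{\tau_n}.$$

Both $r$ and $k$ tend to infinity. With $Y_{1,n}\le\dots\le Y_{n,n}$ the order statistics, the estimators of DGS are

$$\widehat\xi^L=\sum_{i=1}^n\frac{i^r-(i-1)^r}{n^r}Y_{i,n},\qquad \widehat\xi^{LM}=\frac r{n^r}\sum_{i=1}^n i^{r-1}Y_{i,n},\qquad \widehat\xi^M=\frac{\sum_{i=1}^n i^{r-1}Y_{i,n}}{\sum_{i=1}^n i^{r-1}}.$$

We shall studentize them with the plug-in variance

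$$\widehat s_n^{\,2}=\frac{r^2}{n}\sum_{i,j=1}^{n-1}\Big(\frac{ij}{n^2}\Big)^{r-1}\Big(\frac{i\wedge j}{n}-\frac{ij}{n^2}\Big)(Y_{i+1,n}-Y_{i,n})(Y_{j+1,n}-Y_{j,n}).$$

### 2.2 Two conditions on the profile

Let $\widehat F_n$ be the empirical distribution function. At a point where $F=u$, the variance of $r(\widehat F_n-F)/F$ is

$$v(u)=\frac{r^2(1-u)}{nu}.$$

This function is decreasing, with inverse $u_t=(1+nt/r^2)^{-1}$. We define the *profile*

$$H_n(t)=\int_{\mathbb R}F(y)^r\,\mathbb 1\{F(y)\le u_t\}\,dy,\qquad t>0,$$

and the constants

$$\sigma_n^2=\int_0^\infty H_n(t)^2dt,\qquad s_n^2=\int_0^\infty H_n(t\vee k^{-2})^2dt,\qquad m_n=\int_{\{F>n/(n+1)\}}\big(1-F(y)^r\big)\,dy.$$

Here $\sigma_n^2$ is the variance of the usual linear approximation to $\widehat\xi^L$, and it may be infinite. Its truncated version $s_n^2$ is positive and finite for large $n$, and $m_n$ is the corresponding correction to the centering.

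Let $\Psi(x)=(x\vee1)e^{-(x\vee1)^2/2}$, with $\Psi(\infty)=0$. Our conditions are

$$H_n(\varepsilon k^{-2})=o(ks_n)\quad\text{for every }\varepsilon>0, \tag{C1}$$

$$\int_\varepsilon^r\Psi\left(\frac1{\sqrt t}\log\frac{s_n}{H_n(t)}\right)\frac{dt}t\to0\quad\text{for every }\varepsilon>0. \tag{C2}$$

Condition (C1) says that no single large observation matters. To interpret (C2), note that $\log(\widehat F_n^{\,r}/F^r)$ behaves like a Brownian motion in the time $t=v(F)$. The condition says that this motion is unlikely to reach the boundary $\log(s_n/H_n(t))$. Its integrand is that of Kolmogorov's test (Itô and McKean, 1965, Section 1.8).

## 3 Estimation of large extremiles

### 3.1 Arbitrary distributions

**Theorem 1** *Let $\widehat\xi$ be any of $\widehat\xi^L,\widehat\xi^{LM},\widehat\xi^M$. There exist constants $b_n$ and $c_n>0$ with $(\widehat\xi-b_n)/c_n\xrightarrow{d}\mathcal N(0,1)$ if and only if (C1) and (C2) hold. In that case, for $\widehat\xi=\widehat\xi^L$ or $\widehat\xi^M$,*

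$$\frac{\widehat\xi-\xi+m_n}{s_n}\xrightarrow{d}\mathcal N(0,1)\qquad\text{and}\qquad\frac{\widehat s_n}{s_n}\xrightarrow{\mathbb P}1.$$

The integral test plays no role at moderately high levels.

**Corollary 1** *For a given intermediate sequence, (C2) holds for every nondegenerate integrable $F$ if and only if $n(1-\tau_n)^2\to\infty$.*

This threshold, $r=o(\sqrt n)$, is familiar for symmetric statistics of growing order (van Es and Helmers, 1988). Beyond it, the answer depends on $F$.

**Proposition 1** *Let $F(y)=1-1/\log(1/|y|)$ for $-1/e<y<0$. Then (C1) holds at every intermediate level, but the estimators are asymptotically normal if and only if $n(1-\tau_n)^{3/2}\to\infty$.*

This distribution is bounded and has a smooth positive density on the interior of its support. Yet at $\tau_n=1-n^{-3/4}$, no centering and scaling produce a nondegenerate Gaussian limit.

### 3.2 Maximum domains of attraction

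Let $\mathcal U(z)=q_{1-1/z}$. We write $F\in\mathrm{DA}(\gamma)$, for $\gamma\in\mathbb R$, if some positive function $a$ satisfies

$$\frac{\mathcal U(zx)-\mathcal U(z)}{a(z)}\to\frac{x^\gamma-1}{\gamma}\qquad(z\to\infty,\ x>0), \tag{3}$$

where the limit is $\log x$ for $\gamma=0$. The function $a$ is regularly varying with index $\gamma$, and $a\sim\gamma\,\mathcal U$ if $\gamma>0$ (de Haan and Ferreira, 2006).

**Theorem 2** *Suppose that $F\in\mathrm{DA}(\gamma)$. Then (C2) holds, and (C1) holds if and only if $\gamma\le1/2$. Moreover:*

*(i) If $\gamma\le1/2$, then $m_n=o(s_n)$, and $(\widehat\xi-\xi)/\widehat s_n\xrightarrow{d}\mathcal N(0,1)$ for the L- and M-estimators. The same holds for the LM-estimator if $0<\gamma\le 1/2$.*

*(ii) If $\gamma<1/2$, then $s_n^2\sim\sigma_n^2\sim\Sigma(\gamma)\,a(r)^2/k$.*

*(iii) If $\gamma=1/2$, then $s_n^2\asymp(r/k)\int_r^n\mathcal U(z)^2z^{-2}dz$.*

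For $0<\gamma<1/2$ one has $\xi\sim\Gamma(1-\gamma)\,\mathcal U(r)$ (DGS, Proposition 3), so parts (i) and (ii) contain (2). Part (i) also gives confidence intervals that require neither an estimate of $\gamma$ nor a choice between short, light and heavy tails.

### 3.3 Accuracy of the normal approximation

Let $\Phi$ be the standard normal distribution function, let $\chi(y)=y^2\wedge|y|^3$, and put

$$\delta_n=n\,\mathbb E\,\chi\left(\frac{(Y-\mathcal U(r))_+}{a(r)\sqrt k}\right).$$

**Theorem 3** *Suppose that $F\in\mathrm{DA}(\gamma)$ with $\gamma<1/2$. Then $\delta_n\to0$ and, for $\widehat\xi=\widehat\xi^L$ or $\widehat\xi^M$,*

$$\sup_{y\in\mathbb R}\left|\mathbb P\left(\frac{\widehat\xi-\xi}{\sigma_n}\le y\right)-\Phi(y)\right|\asymp\delta_n.$$

*If $\gamma<1/3$, then $\delta_n\asymp k^{-1/2}$. If $1/3<\gamma<1/2$, then $\delta_n\asymp n\,\mathbb P(Y>\sqrt k\,q_{\tau_n})$.*

For instance, if $\mathbb P(Y>y)\sim Cy^{-1/\gamma}$, the exact order is $k^{-1/2}$ for $0<\gamma<1/3$, $k^{-1/2}\log k$ for $\gamma=1/3$, and $k^{1-1/(2\gamma)}$ for $1/3<\gamma<1/2$.

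### 3.4 Extrapolation

Beyond the range of the data, second-order assumptions serve to control the extrapolation bias. The smoothness and von Mises assumptions in Theorem 5 of DGS can nevertheless be removed, and the boundary value $\gamma=1/2$ can be included.

**Corollary 2** *Let $F$ be continuous. Suppose that, for some $0<\gamma\le1/2$, $\rho<0$ and $\mathcal A(z)\to0$,*

$$\frac{\mathcal U(zx)/\mathcal U(z)-x^\gamma}{\mathcal A(z)}\to x^\gamma\,\frac{x^\rho-1}{\rho}\qquad(z\to\infty,\ x>0).$$

*Let $n(1-\tau_n')=O(1)$ and $d_n=(1-\tau_n)/(1-\tau_n')$. Assume that $\sqrt k\,(|\mathcal A(r)|+1/r)=O(1)$, that $\log d_n=o(\sqrt k)$, and that $\sqrt{n(1-\tau_n)}\,(\widehat\gamma-\gamma)\xrightarrow{d}Z$. Then*

$$\frac{\sqrt{n(1-\tau_n)}}{\log d_n}\left(\frac{d_n^{\widehat\gamma}\,\widehat\xi^M}{\xi_{\tau_n'}}-1\right)\xrightarrow{d}Z.$$

## 4 Discussion

Sample extremiles can fail to be Gaussian for two reasons. The largest observations may contribute Poisson fluctuations, and the random weights of less extreme observations may contribute lognormal fluctuations. Theorem 1 shows that these effects cannot cancel and that there is no other obstruction. The second effect is absent throughout the maximum domains of attraction, which explains why it does not appear under standard extreme-value assumptions.

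Our results concern independent data and, apart from Corollary 2, intermediate levels. Theorem 3 uses the exact scale $\sigma_n$. We do not establish a rate for the studentized statistic.

## Supplementary Material: Proofs

### A.1 Notation

Below, $n$ is large, and $c,C$ are positive constants that do not depend on $n$. We write $\bar\Phi=1-\Phi$ and $\phi=\Phi'$.

Put $Q(u)=q_u$ and $Y_i=Q(U_i)$, with $U_i$ independent and uniform on $(0,1)$. Let $G$ be the empirical distribution function of the $U_i$, and let $N=n(1-G)$. We use the following standard facts (Shorack and Wellner, 1986):

- $\mathbb E\sup_u|G(u)-u|\le Cn^{-1/2}$;
- $\sup_uG(u)/u$ and $\sup_u(1-G(u))/(1-u)$ are $O_{\mathbb P}(1)$;
- $G(u)/u$ is a reverse martingale in $u$.

The measure $dQ$ is the image under $F$ of Lebesgue measure on $\{0<F<1\}$. Integrability of $Y$ gives $\int u(1-u)\,dQ<\infty$.

Let $\varsigma_j=\sum_{i\le j}i^{r-1}$. The ratio $i^{r-1}/(i^r-(i-1)^r)$ decreases in $i\ge1$, while $i^{r-1}/((i+1)^r-i^r)$ increases in $i\ge0$. Hence

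$$(j/n)^r\le\varsigma_j/\varsigma_n\le\big((j+1)/(n+1)\big)^r.$$

Set $\widetilde G=G$ for the L-estimator and $\widetilde G=(\varsigma_{nG}/\varsigma_n)^{1/r}$ for the M-estimator. In both cases $\widetilde G$ is a nondecreasing function of $G$, and

$$G\le\widetilde G\le\min\Big\{2G,\ G+\frac{1-G}{n+1}\Big\},\qquad\widehat\xi-\xi=\int(u^r-\widetilde G^r)\,dQ. \tag{4}$$

The LM-estimator equals $\widehat\xi^M$ times a deterministic factor $1+O(1/k)$, so it needs no separate treatment in Theorem 1.

Let $d\nu=u^rdQ$, so that $H_n(t)=\nu(v\ge t)$. For Borel $E\subset(0,1)$, put

$$T(E)=\int_E(u^r-\widetilde G^r)\,dQ,\qquad \zeta_i(E)=\frac1k\int_Eu^{r-1}\mathbb 1\{U_i>u\}\,dQ,$$

$$L(E)=\int_Eru^{r-1}(u-G)\,dQ=\sum_{i=1}^n\big(\zeta_i(E)-\mathbb E\zeta_i(E)\big).$$

The variance of $L(E)$ is

$$\sigma(E)^2=\iint_{E^2}\big(v(u)\wedge v(u')\big)\,\nu(du)\,\nu(du')=\int_0^\infty\nu(E\cap\{v\ge t\})^2\,dt. \tag{5}$$

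Thus $\sigma$ is monotone and subadditive, and $\sqrt t\,\nu(E\cap\{v\ge t\})\le\sigma(E)\le\int_E\sqrt v\,d\nu$.

Fix $\alpha\in(0,1/4)$ such that $dQ$ charges a compact interval $[4\alpha,\alpha']\subset(0,1)$. For fixed $\varepsilon>0$, partition $(0,1)$ into

$$B=(0,\alpha),\quad A_\varepsilon^+=\{u\ge\alpha,\ v\ge\varepsilon\},\quad A_\varepsilon^-=\{u\ge\alpha,\ k^{-2}\le v<\varepsilon\},\quad D=\{v<k^{-2}\}.$$

Then $D=(n/(n+1),1)$, $s_n=\sigma(D^c)$ and $m_n=\int_D(1-u^r)\,dQ$. Finally, let $H_n^0(t)=\nu(A_t^+)$.

### A.2 Auxiliary results

The first lemma is a version of Kolmogorov's test for a sequence of boundaries. Its proof adapts the classical first-passage and second-moment arguments.

Let $W$ be a standard Brownian motion, and let $h_n:(0,\infty)\to(-\infty,\infty]$ be nondecreasing and left-continuous. Put $\psi_n(t)=h_n(t)/\sqrt t$, which need not be monotone, and

$$p_n(\varepsilon,\kappa)=\mathbb P\big(W(t)\ge h_n(t)-\kappa t^{1/3}\text{ for some }t\ge\varepsilon\big).$$

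We say that $h_n$ *passes the test* if $\int_\varepsilon^\infty\Psi(\psi_n(t))\,dt/t\to0$ for every $\varepsilon>0$.

**Lemma 1** *(i) If $h_n$ passes the test, then $\inf_{t\ge\varepsilon}\psi_n(t)\to\infty$ and $p_n(\varepsilon,\kappa)\to0$ for all $\varepsilon,\kappa>0$.*

*(ii) If $p_n(\varepsilon,-1)\to0$ for all $\varepsilon>0$, then $h_n$ passes the test.*

**Proof.** Write $\iota_n=\inf_{t\ge\varepsilon}\psi_n(t)$.

(i) Monotonicity of $h_n$ gives $\int_{t/2}^t\Psi(\psi_n(s))\,ds/s\ge\Psi(\sqrt2\,\psi_n(t))\log2$. Hence $\iota_n\to\infty$.

For a finite, positive, nondecreasing $g$ on $[t_0,\infty)$,

$$\mathbb P\big(W(t)\ge g(t)\text{ for some }t\ge t_0\big)\le2\bar\Phi\Big(\frac{g(t_0)}{\sqrt{t_0}}\Big)+\int_{t_0}^\infty\frac{g(t)}{t^{3/2}}\,\phi\Big(\frac{g(t)}{\sqrt t}\Big)dt. \tag{6}$$

To see this, follow Itô and McKean (1965). Take $t_0<\dots<t_m$, and let $\theta_j$ be the first passage time to $g(t_j)$. A crossing in $[t_j,t_{j+1}]$ forces $\theta_j\le t_{j+1}$. For the least $j$ with $\theta_j\le t_{j+1}$, either $j=0$ or $\theta_j\ge\theta_{j-1}>t_j$. Insert the first-passage density, refine the partition, and then let $t_m\to\infty$.

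Take $t_0\ge64\vee\kappa^{12}$, and put

$$\psi^*(t)=\psi_n(t)\wedge t^{1/12},\qquad g(t)=\big(h_n(t)\wedge t^{7/12}\big)(1-t^{-1/6}).$$

For large $n$, this $g$ is positive and nondecreasing on $[t_0,\infty)$, and $g\le h_n-\psi^*t^{1/3}\le h_n-\kappa t^{1/3}$. Since $(\psi^*)^2t^{-1/6}\le1$, the integrand in (6) is at most $C\{\Psi(\psi_n)+\Psi(t^{1/12})\}/t$. The probability of a crossing in $[\varepsilon,t_0]$ tends to zero because $h_n(\varepsilon)\to\infty$. Therefore

$$\limsup_np_n(\varepsilon,\kappa)\le2\bar\Phi(t_0^{1/12}/2)+C\int_{t_0}^\infty\Psi(t^{1/12})\frac{dt}t.$$

Let $t_0\to\infty$.

(ii) Crossing at a single time shows that $\iota_n\to\infty$. Put $V(x)=e^{-x/2}W(e^x)$ and $b(x)=\psi_n(e^x)+e^{-x/6}$. For a bounded Borel subset $S$ of $\{x\ge\log\varepsilon:b(x)<\infty\}$, let

$$M=\int_Sb(x)^2\,\mathbb 1\{V(x)\ge b(x)\}\,dx.$$

Consider $x,y\in S$ with $b_1=b(x)\le b_2=b(y)$. Let $d=|x-y|$ and $\pi=\mathbb P(V(x)\ge b_1,V(y)\ge b_2)$. The correlation of $V(x)$ and $V(y)$ is $\varrho=e^{-d/2}$. We use the inequality $\bar\Phi(z')\le\bar\Phi(z)e^{-(z'^2-z^2)/2}$ for $z'\ge z\ge0$. Applied to $V(x)+V(y)$ and to $V(y)$, it gives

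$$\pi\le\bar\Phi(b_1)\min\big\{e^{-cb_1^2(d\wedge1)},\ e^{-(b_2^2-b_1^2)/2}\big\}.$$

Use the first term when $b_2\le2b_1$ and the second otherwise. For $d\le b_2$ this yields

$$b_2^2\,\pi\le C\bar\Phi(b_1)\big(b_1^2e^{-cb_1^2d}+e^{-cd^2}\big),$$

and the last bracket has a bounded integral in $y$. For $d>b_2$, the product $\varrho b_2^2$ is bounded. Splitting according to whether $V(x)>2b_2$ then gives

$$\pi\le\bar\Phi(2b_2)+\bar\Phi(b_1)\,\bar\Phi\big((1-2\varrho)b_2\big)\le C\bar\Phi(b_1)\bar\Phi(b_2).$$

It follows that $\mathbb EM^2\le C\{\mathbb EM+(\mathbb EM)^2\}$. By the Cauchy–Schwarz inequality,

$$p_n(\varepsilon,-1)\ge\mathbb P(M>0)\ge\frac{\mathbb EM}{C(1+\mathbb EM)}.$$

The constant does not depend on $S$, so $\int_{\log\varepsilon}^\infty b^2\bar\Phi(b)\,dx\to0$, where the integrand is zero if $b=\infty$.

Finally, put $t=e^x$. If $\psi_n(t)\le t^{1/6}$, then $b^2\le\psi_n^2+2+\varepsilon^{-1/3}$. In all cases, therefore,

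$$\Psi(\psi_n(t))\le Cb^2\bar\Phi(b)+\Psi(\iota_n\vee t^{1/6}).$$

Integrating against $dt/t$ proves the claim. $\square$

The next lemma concerns the region in which the weights cannot be linearized. Put $X_n(\varepsilon)=\int_{A_\varepsilon^+}\widetilde G^r\,dQ$.

**Lemma 2** *Let $c_n>0$. Then $X_n(\varepsilon)=o_{\mathbb P}(c_n)$ for every $\varepsilon>0$ if and only if $h_n=\log(c_n/H_n^0)$ passes the test. In that case,*

$$\int_{A_\varepsilon^+}\sqrt v\,\widetilde G^r\,dQ=o_{\mathbb P}(c_n),\qquad T(A_\varepsilon^+)=o_{\mathbb P}(c_n),\qquad\sigma(A_\varepsilon^+)=o(c_n).$$

**Proof.** By Csörgő, Csörgő, Horváth and Mason (1986), on a suitable probability space there are Brownian bridges $\mathbb B_n$ such that, for $0\le\lambda<1/4$,

$$\sup_{1/n\le u\le1-1/n}\frac{|\sqrt n\,(G(u)-u)-\mathbb B_n(u)|}{\{u(1-u)\}^{1/2-\lambda}}=O_{\mathbb P}(n^{-\lambda}).$$

The process $W(t)=r\,\mathbb B_n(u_t)/(\sqrt n\,u_t)$ is a standard Brownian motion. With $\lambda=1/6$, we get $r(G-u)/u=W(v)+O_{\mathbb P}(k^{-1/3})v^{1/3}$ uniformly on $A_\varepsilon^+$. By (4) and Taylor's formula, $r\log(\widetilde G/u)=r(G-u)/u+O_{\mathbb P}(1/k)$ uniformly on $[\alpha,1)$. Hence

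$$\widetilde G^r=u^r\exp\{W(v)+o_{\mathbb P}(1)\,v^{1/3}\}\quad\text{uniformly on }A_\varepsilon^+. \tag{7}$$

Suppose that $h_n$ passes the test, and let $t_j=\varepsilon+j$. By the Borel–Cantelli lemma, the oscillation of $W$ on $[t_j,t_{j+1}]$ is almost surely $O(t_j^{1/3})$. So (7) gives, for some $\Lambda_n=O_{\mathbb P}(1)$,

$$\frac1{c_n}\int_{A_\varepsilon^+}(1+\sqrt v)\,\widetilde G^r\,dQ\le\sum_{j\ge0}\exp\{W(t_j)-h_n(t_j)+\Lambda_nt_j^{1/3}\}.$$

By Lemma 1(i), with probability tending to one the sum is at most $\sum_j\exp\{(\Lambda_n-\kappa)t_j^{1/3}\}$. As $\kappa$ is arbitrary, it is $o_{\mathbb P}(1)$. Also $H_n^0(t)\le c_ne^{-\iota_n\sqrt t}$ for $t\ge\varepsilon$, with $\iota_n\to\infty$. The remaining assertions follow from $T(A_\varepsilon^+)=H_n^0(\varepsilon)-X_n(\varepsilon)$ and (5).

Conversely, suppose that $X_n(\varepsilon)=o_{\mathbb P}(c_n)$ for every $\varepsilon$. By (7),

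$$X^*=\int_{A_\varepsilon^+}e^{W(v)-v^{1/3}}\,d\nu=o_{\mathbb P}(c_n).$$

Let $\theta$ be the first $t\ge\varepsilon$ with $W(t)\ge h_n(t)+t^{1/3}$. When $\theta$ is finite the inequality holds at $\theta$, since $h_n$ is lower semicontinuous. In particular $H_n^0(\theta)>0$. Call $t\ge\theta$ *good* if

$$W(t)-W(\theta)\ge(t-\theta)^{1/3}-1.$$

We have $x^{1/3}-1\le\sqrt x$ for $x\ge0$. By the strong Markov property, each $t\ge\theta$ is therefore good with conditional probability at least $p=\bar\Phi(1)$. So with conditional probability at least $p/2$, the points with good $v(u)$ carry at least a fraction $p/2$ of the mass $H_n^0(\theta)$. At a good time, $W(t)-t^{1/3}\ge h_n(\theta)-1$. Thus

$$\mathbb P\big(X^*\ge c_np/(2e)\big)\ge(p/2)\,p_n(\varepsilon,-1),$$

and Lemma 1(ii) applies. $\square$

**Lemma 3** *We have $\sigma(B)\le C4^{-r}s_n$ and $T(B)=o_{\mathbb P}(s_n)$. Condition (C1) is unchanged if $H_n$ is replaced by $H_n^0$. Condition (C2) holds if and only if $\log(s_n/H_n^0)$ passes the test.*

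**Proof.** By (5), $s_n\ge\sigma([4\alpha,\alpha'])\ge c\,r(4\alpha)^r/\sqrt n$ and $\sigma(B)\le Cr\alpha^r/\sqrt n$. With probability tending to one, $\widetilde G\le2\alpha$ on $B$. On that event, uniformly on $B$,

$$|\widetilde G^r-u^r|\le r(2\alpha)^{r-2}(\widetilde G\vee u)\,|\widetilde G-u|=O_{\mathbb P}\big(r(2\alpha)^r/\sqrt n\big)\,u.$$

Integration gives $T(B)=o_{\mathbb P}(s_n)$. The assertion about (C1) follows from $0\le H_n(t)-H_n^0(t)\le\sigma(B)/\sqrt t$.

Since $H_n^0\le H_n$, and $H_n^0$ vanishes beyond $v(\alpha)=o(r)$, (C2) implies the test. Conversely, if $\log(s_n/H_n^0)$ passes the test, then so does $\log(s_n/(2H_n^0))$, by Lemma 2. For $\varepsilon\le t\le r$ we have $H_n(t)\le\max\{2H_n^0(t),e^{-r}s_n\}$. The integral in (C2) is therefore at most $o(1)+\Psi(\sqrt r)\log(r/\varepsilon)$, which tends to zero. $\square$

**Lemma 4** *(i) For $0<\varepsilon\le1$ and large $n$,*

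$$\mathbb P\big(|T(A_\varepsilon^-)-L(A_\varepsilon^-)|>\varepsilon^{1/4}s_n\big)\le8\varepsilon^{1/4}.$$

*(ii) If $\nu(\delta k^{-2}\le v<k^{-2})=o(kc_n)$ for every $\delta\in(0,1)$, then*

$$0\le T(D)+m_n\le\frac1k\int_DN\,dQ=o_{\mathbb P}(c_n).$$

**Proof.** (i) Let $z=r(G-u)/u$ and $\eta=r(\widetilde G-G)/u$. On $[\alpha,1)$ we have $\mathbb Ez^2=v$, $\mathbb E\eta\le v$ and $0\le\eta\le1/(\alpha k)$. Doob's inequality gives

$$\mathbb P\Big(\sup_{v\le\varepsilon}|z|>y\Big)\le\varepsilon/y^2. \tag{8}$$

When $|z|\le1/2$, we have $0\le(1+(z+\eta)/r)^r-1-z\le2z^2+2\eta$. Outside an event of probability at most $4\varepsilon$, the error is thus at most $\int_{A_\varepsilon^-}(2z^2+2\eta)\,d\nu$. The mean of this integral is at most

$$4\int_{A_\varepsilon^-}v\,d\nu=4\int_0^\varepsilon\nu(A_\varepsilon^-\cap\{v\ge t\})\,dt\le4\sqrt\varepsilon\,s_n,$$

by (5) and the Cauchy–Schwarz inequality. Markov's inequality gives (i).

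(ii) The inequalities follow from $0\le1-\widetilde G^r\le N/k$. Note that $\mathbb EN(u)=k^2u\,v(u)$. With probability at least $1-\delta$, therefore, $N$ vanishes on $\{v<\delta k^{-2}\}$. On $D$ we have $\sup N=O_{\mathbb P}(1)$ and $dQ\le2\,d\nu$. The result follows because $\delta$ is arbitrary. $\square$

The last lemma rules out cancellation. If the estimator is asymptotically normal, no part of it can have heavier tails than a Gaussian variable.

**Lemma 5** *Suppose that $(\widehat\xi-b_n)/c_n\xrightarrow{d}\mathcal N(0,1)$. Let $E_n$ be Borel sets. Suppose that, along a subsequence, both $\mathbb P(T(E_n)\le x_n)$ and $\mathbb P(T(E_n)\ge y_n)$ have lower limit at least $p>0$. Along that subsequence,*

$$\limsup\,(y_n-x_n)/c_n\le2\sqrt{2\log(1/p)}.$$

**Proof.** Both $T(E_n)$ and $T(E_n^c)$ are nondecreasing in each $U_i$. Two increasing events, or two decreasing events, in independent variables are nonnegatively correlated (Harris, 1960; Esary *et al.*, 1967). Let $M_n$ be a median of $T(E_n^c)$. Then $\mathbb P(\widehat\xi-\xi\le x_n+M_n)$ and $\mathbb P(\widehat\xi-\xi\ge y_n+M_n)$ both have lower limit at least $p/2$. Now use $\bar\Phi(z)\le e^{-z^2/2}/2$ for $z\ge0$. $\square$

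### A.3 Proofs of the main results

**Proof of Theorem 1.** *Sufficiency.* Assume (C1) and (C2). By Lemmas 2, 3 and 4(ii), for each $\varepsilon>0$,

$$\widehat\xi-\xi+m_n=T(A_\varepsilon^-)+o_{\mathbb P}(s_n),\qquad\sigma(A_\varepsilon^-)\sim s_n.$$

By (C1), $0\le\zeta_i(A_\varepsilon^-)\le H_n(k^{-2})/(\alpha k)=o(s_n)$. Lindeberg's theorem gives $L(A_\varepsilon^-)/s_n\xrightarrow{d}\mathcal N(0,1)$. Apply Lemma 4(i) and let $\varepsilon\downarrow0$.

*Studentization.* Define

$$\widehat\sigma(E)^2=\frac{r^2}n\iint_{E^2}\{G(u)G(u')\}^{r-1}\{G(u\wedge u')-G(u)G(u')\}\,dQ(u)\,dQ(u'),$$

so that $\widehat s_n=\widehat\sigma((0,1))$. The kernel is nonnegative and positive semidefinite. Hence $\widehat\sigma$ is monotone and subadditive, and

$$\widehat\sigma(E)\le\frac r{\sqrt n}\int_EG^{r-1/2}\sqrt{1-G}\,dQ.$$

On $B$ this bound is $O_{\mathbb P}(r(2\alpha)^r/\sqrt n)$. On $A_\varepsilon^+$ it is $O_{\mathbb P}(1)\int_{A_\varepsilon^+}\sqrt v\,\widetilde G^rdQ$. On $D$ it is at most $k^{-1}\int_DN\,dQ$. All three are $o_{\mathbb P}(s_n)$.

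Let $\varepsilon$ be small. By (8), with probability at least $1-\sqrt\varepsilon$ we have $|(G/u)^{r-1}-1|\le2\varepsilon^{1/4}$ on $A_\varepsilon^-$. Replacing $G^{r-1}$ by $u^{r-1}$ in $\widehat\sigma(A_\varepsilon^-)^2$ gives $\sum_i(\zeta_i-\bar\zeta)^2$, where $\zeta_i=\zeta_i(A_\varepsilon^-)$. The $\zeta_i$ are uniformly $o(s_n)$, so this sum is $s_n^2(1+o_{\mathbb P}(1))$ by Chebyshev's inequality. Letting $\varepsilon\downarrow0$ proves that $\widehat s_n/s_n\to1$ in probability.

*Necessity.* Suppose that $(\widehat\xi-b_n)/c_n\xrightarrow{d}\mathcal N(0,1)$.

*Step 1: the Poisson part vanishes.* Fix $0<\delta<\lambda$ and let $E_n=\{\delta k^{-2}\le v<\lambda k^{-2}\}$. Up to an additive constant, $T(E_n)$ equals $\int_{E_n}(1-\widetilde G^r)\,dQ$. This integral is zero if $N(u_{\lambda/k^2})=0$. For a fixed integer $j$, (4) shows that it is at least $j\nu(E_n)/(2k)$ if $N(u_{\delta/k^2})\ge j$. These two events have limiting probabilities $e^{-\lambda}$ and at least $e^{-\delta}\delta^j/j!$. Lemma 5 yields

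$$j\,\limsup_n\frac{\nu(E_n)}{kc_n}=O\big(\sqrt{j\log j}\big)\qquad(j\to\infty).$$

Hence $\nu(E_n)=o(kc_n)$.

*Step 2: the lognormal part vanishes.* We show that $X_n(\varepsilon)=o_{\mathbb P}(c_n)$. We may restrict attention to those $n$ with $u_\varepsilon\ge\alpha$, since otherwise $X_n(\varepsilon)=0$.

The binomial variable $J=nG(u_\varepsilon)$ has variance $\varepsilon u_\varepsilon^2k^2\to\infty$. Therefore

$$r\log\frac J{nu_\varepsilon}\xrightarrow{d}\mathcal N(0,\varepsilon).$$

Realize the sample points in $(0,u_\varepsilon]$ as the first $J$ terms of an independent uniform sequence on that interval, itself independent of $J$. Let $G_j^*$ be the empirical distribution function of the first $j$ terms, and let $j_0=\lceil nu_\varepsilon\rceil$. For $j<j'$, separating the first $j$ terms from the others gives

$$\mathbb E\sup|G_{j'}^*-G_j^*|\le\frac C{j'}\Big(\sqrt{j'-j}+\frac{j'-j}{\sqrt j}\Big).$$

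Since $J-j_0=O_{\mathbb P}(k)$, it follows that $r\sup|G_J^*-G_{j_0}^*|=O_{\mathbb P}(k^{-1/2})$. On $A_\varepsilon^+$ we have $G=(J/n)G_J^*$, and $G_{j_0}^*\ge\alpha/2$ with probability tending to one. Together with (4), this gives

$$X_n(\varepsilon)=\Big(\frac J{nu_\varepsilon}\Big)^r(1+o_{\mathbb P}(1))\,X_n',\qquad X_n'=\int_{A_\varepsilon^+}(u_\varepsilon G_{j_0}^*)^r\,dQ,$$

where $X_n'$ is independent of $J$.

Suppose that $\mathbb P(X_n'\ge\delta c_n)\ge\delta$ along a subsequence, for some $\delta\in(0,1/2)$. Let $x_n=\sup\{x:\mathbb P(X_n'\ge x)\ge\delta\}$. Then $x_n\ge\delta c_n$, $\mathbb P(X_n'\ge x_n)\ge\delta$ and $\mathbb P(X_n'\le x_n)\ge1/2$. By independence, for each $j>0$,

$$\liminf\mathbb P(X_n(\varepsilon)\le x_n)\ge\tfrac14,\qquad\liminf\mathbb P(X_n(\varepsilon)\ge e^jx_n)\ge\delta\,\bar\Phi(j/\sqrt\varepsilon).$$

Lemma 5, applied to $T(A_\varepsilon^+)=H_n^0(\varepsilon)-X_n(\varepsilon)$, gives $\delta(e^j-1)=O(j)$ as $j\to\infty$. This is impossible. Thus $X_n'$ and $X_n(\varepsilon)$ are $o_{\mathbb P}(c_n)$.

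*Step 3: comparison of the scales.* Suppose that $s_n/c_n\to0$ along a subsequence. We have $L(A_\varepsilon^-)=O_{\mathbb P}(s_n)$, so Steps 1 and 2 and Lemmas 2–4 give $\widehat\xi-\xi+m_n=o_{\mathbb P}(c_n)$ along it. This contradicts the nondegenerate limit. Hence $c_n=O(s_n)$.

Step 2 now gives $X_n(\varepsilon)=o_{\mathbb P}(s_n)$ for every $\varepsilon$, and (C2) follows from Lemmas 2 and 3. For $\lambda>\delta\vee1$, Step 1 and (5) give

$$H_n(\delta k^{-2})=\nu(E_n)+H_n(\lambda k^{-2})\le o(ks_n)+ks_n/\sqrt\lambda.$$

Letting $\lambda\to\infty$ proves (C1). $\square$

**Proof of Corollary 1.** If $r^2/n\to0$, then $H_n^0$ vanishes on $[\varepsilon,\infty)$ for large $n$, and Lemma 3 gives (C2).

For the converse, observe that (C2) fails whenever there are $t_n$ such that, along a subsequence,

$$c\le t_n\le r\qquad\text{and}\qquad s_n\le C\sqrt{t_n}\,H_n(t_n). \tag{9}$$

Indeed, the argument of $\Psi$ is then bounded above on $[t_n/2,t_n]$. For the Bernoulli$(1/2)$ law and $t_n=r^2/n$, we have $H_n(t)=2^{-r}\mathbb 1\{t\le t_n\}$ and $s_n=2^{-r}\sqrt{t_n}$. So (9) holds unless $r^2/n\to0$. $\square$

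**Proof of Proposition 1.** Here $Q(u)=-e^{-1/p}$ with $p=1-u$. Let $\bar\nu=\nu((0,1))$. Then

$$\bar\nu\ge\nu(p\le r^{-1/2})\ge e^{-3\sqrt r},\qquad\nu\Big(p<\frac1{6\sqrt r}\Big)\le e^{-6\sqrt r},\qquad\int_{\{p>6/\sqrt r\}}u^{r-1/2}\,dQ\le e^{-5\sqrt r}.$$

Put $t_n^*=r^{3/2}/n=\sqrt r/k$, so that $k^2t_n^*\to\infty$. For $1/6\le p\sqrt r\le6$ we have $t_n^*/6\le v\le7t_n^*$. The bounds following (5) give

$$H_n(t_n^*/6)\sim\bar\nu,\qquad s_n\asymp\bar\nu\sqrt{t_n^*}.$$

Since $H_n\le\bar\nu$, (C1) holds. If $t_n^*\not\to0$, then (9) holds with $t_n=t_n^*/6$, and (C2) fails.

If $t_n^*\to0$, then $\sqrt r=o(k)$ and so $\log s_n\ge-o(k)$. On $A_t^+$ we have $rp\ge\alpha kt$, whence $H_n^0(t)\le e^{-\alpha kt}$. Thus $\log(s_n/H_n^0(t))\ge\alpha kt/2$ for $t\ge\varepsilon$ and large $n$, and (C2) follows from Lemma 3. Theorem 1 completes the proof. $\square$

**Proof of Theorem 2.** Write $a=a(r)$ and $x=r(1-u)$, so that $kv=x/u$ and $u^r\le e^{-x}$. Let $\mu_n$ be the image under $u\mapsto x$ of the restriction of $dQ/a$ to $[\alpha,1)$. By (3), $\mu_n$ converges vaguely on $(0,\infty)$ to $x^{-\gamma-1}dx$. In particular, (5) gives $s_n\ge ca/\sqrt k$.

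We may take $a(\cdot)$ locally bounded away from $0$ and $\infty$ on $[1,\infty)$. Then (3) gives $dQ([1-2p,1-p]\cap[\alpha,1))\le Ca(1/p)$ for all $p\in(0,1)$. Potter's bounds (Bingham *et al.*, 1987, Theorem 1.5.6) now yield, for each $\eta>0$ and all $x>0$,

$$\mu_n([x,2x])\le C_\eta\,x^{-\gamma}\max(x^\eta,x^{-\eta}).$$

Summing over dyadic intervals, we obtain, for $\theta>\gamma\vee0$ and $c>0$,

$$\int x^\theta e^{-cx}\mu_n(dx)=O(1),\qquad\int_0^1x^\theta u^{r-1}\,dQ=O(a). \tag{10}$$

In the second integral, $B$ contributes only $O(r^\theta\alpha^r)=o(a)$.

For $t\ge1/k$, (10) gives $H_n^0(t)\le Cae^{-\alpha kt/2}$. Hence $\log(s_n/H_n^0(t))\ge\alpha kt/4$ for $t\ge\varepsilon$ and large $n$, and (C2) holds by Lemma 3.

*The case $\gamma<1/2$.* Choose $\theta\in(\gamma\vee0,1/2)$. By (10),

$$H_n^0(\varepsilon k^{-2})=O(ak^\theta)=o(ks_n),\qquad m_n\le a\int_{x\le1/k}x\,\mu_n(dx)=O(ak^{\theta-1})=o(s_n).$$

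By (5), $k\,\sigma([\alpha,1))^2/a^2$ is the integral against $\mu_n\otimes\mu_n$ of a kernel that converges locally uniformly to $e^{-x-y}(x\wedge y)$. This kernel is bounded by $\alpha^{-1}\sqrt{xy}\,e^{-x-y}$. By (10), the contributions near $0$ and $\infty$ are uniformly small. The limit is therefore $\Sigma(\gamma)$, with or without $D$. Together with Lemma 3, this proves (ii).

*The case $\gamma\ge1/2$.* Uniformly for $0<t\le1/k$, we have $H_n^0(t)\asymp\mathcal U(r/(kt))$. The upper bound uses $u^r\le1$. The lower bound keeps only $kt\le x\le2kt$ and uses regular variation. Also $\int_{1/k}^\infty H_n^0(t)^2dt=O(a^2/k)$. With $\ell(z)=\mathcal U(z)^2/z$, the substitution $z=r/(kt)$ gives

$$s_n^2\asymp\frac rk\Big(\ell(n)+\int_r^n\ell(z)\frac{dz}z\Big),\qquad k^{-2}H_n^0(\varepsilon k^{-2})^2\asymp\frac rk\,\ell(n).$$

If $\gamma>1/2$, the integral is $O(\ell(n))$ by Karamata's theorem, and (C1) fails. If $\gamma=1/2$, then $\ell$ is slowly varying. Since $n/r\to\infty$, the ratio of the integral to $\ell(n)$ tends to infinity. This proves (C1) and (iii). In this case Karamata's theorem also gives

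$$m_n\le r\int_D(1-u)\,dQ=O(\mathcal U(n)/k)=o(s_n).$$

Part (i) for the L- and M-estimators now follows from Theorem 1. For $0<\gamma\le1/2$, (10) gives $\xi=\mathcal U(r)+O(a)=O(a)$. Thus $\widehat\xi^{LM}-\widehat\xi^M=O_{\mathbb P}((a+s_n)/k)=o_{\mathbb P}(s_n)$. $\square$

**Proof of Theorem 3.** We keep the notation $a$ and $x$, and recall that $\sigma_n\asymp a/\sqrt k$. Put

$$\zeta_i=\zeta_i((0,1)),\qquad g_i=\frac{\zeta_i-\mathbb E\zeta_i}{\sigma_n},\qquad S=\sum_{i=1}^ng_i,\qquad\beta_n=n\,\mathbb E\chi(g_1).$$

By (10), $\mathbb E\zeta_1=O(a/n)$. Hence

$$g_i\ge-\mathbb E\zeta_1/\sigma_n\ge-C/(r\sqrt k). \tag{11}$$

*Step 1: the size of $\beta_n$ and $\delta_n$.* By (3), $Y-\mathcal U(r)\ge ca$ with probability at least $1/(2r)$. So $\delta_n\ge ck^{-1/2}$. If $2<p\le3$ and $p\gamma<1$, Minkowski's inequality and (10) give

$$\|(Y-\mathcal U(r))_+\|_p\le\int_{x\le1}(1-u)^{1/p}\,dQ\le Car^{-1/p}.$$

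Hence $\delta_n\le Ck^{1-p/2}\to0$, and $\delta_n\asymp k^{-1/2}$ when $\gamma<1/3$. When $1/3<\gamma<1/2$, Karamata's theorem gives $\mathbb E\chi(Y_+/z)\asymp\mathbb P(Y>z)$. This bounds $\delta_n$ from above by the stated order. The event $\{Y>\sqrt k\,q_{\tau_n}\}$ gives the matching lower bound.

Split the integral defining $k\zeta_1$ at $x=1$. The part with $x\le1$ lies between $e^{-1}(Y_1-\mathcal U(r))_+$ and $(Y_1-\mathcal U(r))_+$. The other part is nonnegative, and its $L^3$ norm is $O(ar^{-1/3})$ by (10). Using (11) and $\chi(y+z)\le8(\chi(y)+\chi(z))$, we obtain

$$\beta_n\le C(\delta_n+k^{-1/2}),\qquad\delta_n\le C\beta_n+o(k^{-1/2}).$$

Thus $\beta_n\asymp\delta_n\ge ck^{-1/2}$.

*Step 2: the remainder.* Let $I=[n^{-2},1)$ and

$$R=G^r-u^r-ru^{r-1}(G-u)\ge0,\qquad\Delta=\frac1{\sigma_n}\int_IR\,dQ.$$

Outside an event of probability at most $1/n$, $G$ vanishes on $(0,n^{-2})$. There $R=(r-1)u^r$, and so

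$$(\widehat\xi^L-\xi)/\sigma_n=S-\Delta+O(1/n). \tag{12}$$

A prime will indicate that $U_1$ has been replaced by an independent copy. Put

$$G^-=\frac1n\sum_{i\ge2}\mathbb 1\{U_i\le u\},\qquad\Theta=1\wedge\max(u,G^-+2/n),\qquad w=\|\Theta^{r-2}\|_4.$$

Then $\Theta$ dominates $u$, $G$, $G'$ and $\widetilde G$, and it is independent of $U_1$ and $U_1'$.

For an integer $m$, expand $(nG)^m$ as a sum over $m$ indices. Given $d$ distinct earlier indices, the next index contributes a factor $d+(n-d)u$ to the expectation. Hence $\mathbb E(nG)^m\le\{nu+(m-1)(1-u)\}^m$, and $\|G\|_p\le u+p(1-u)/n$ for all $p\ge1$. Taking $p=4(r-2)$ gives

$$u^{r-2}\le w\le2\{u+4(1-u)/k+2/n\}^{r-2}\le Ce^{-x/2}.$$

In particular, $w\le2(2u)^{r-2}+2(10/k)^{r-2}$. Since $dQ(I\cap B)\le Cn^2=Cr^2k^2$, it follows that $\int_{I\cap B}w\,dQ\le C2^{-r}$. With $\omega=w\sqrt x\,(1+x)$, (10) now gives

$$\int_I\omega\,dQ=O(a). \tag{13}$$

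The binomial fourth moment and Rosenthal's inequality give

$$\mathbb E|r(G-u)|^4\le\frac{3x^2}{k^2}+\frac x{k^3},\qquad\|r(G-u)\|_8\le C\Big(\sqrt{\frac xk}+\frac1k\Big).$$

Taylor's formula gives $R\le\Theta^{r-2}r^2(G-u)^2$. For $x\le1$, use $\Theta\le1$ and $w\ge c$. For $x>1$, use Hölder's inequality. In both cases $\|R\|_2\le C\omega/k$. Next,

$$|R-R'|\le k^{-1}\,\mathbb 1\{G\ne G'\}\,\Theta^{r-2}\,r\big(|G^--u|+1/n\big).$$

The indicator is independent of the other factors and has mean at most $2x/r$. Thus $\|R-R'\|_2\le C\omega/(k\sqrt n)$. By (13),

$$\|\Delta\|_2\le Ck^{-1/2},\qquad\|\Delta-\Delta'\|_2\le C(nk)^{-1/2}. \tag{14}$$

*Step 3: the upper bound.* The $g_i$ are independent and centered, with total variance one. Let $\Delta_i$ be obtained from $\Delta$ by resampling $U_i$. Theorem 2.1 of Chen and Shao (2007) states in this setting that

$$\sup_y|\mathbb P(S-\Delta\le y)-\Phi(y)|\le6.1\beta_n+\mathbb E|S\Delta|+\sum_{i=1}^n\mathbb E|g_i(\Delta-\Delta_i)|.$$

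By (14) and Step 1, the right-hand side is $O(\delta_n)$.

*Step 4: the lower bound.* We choose a test function on which the skewness of $S$ and the remainder $-\Delta$ act in the same direction. Let $Z$ be standard normal, and put

$$f(y)=\Phi(y-1),\qquad\bar f(y)=\mathbb Ef(Z+y)=\Phi\big((y-1)/\sqrt2\big).$$

We have $\bar f'''<0$ on $[0,1]$ and $\bar f''\le\bar f''(1)=0$ on $[1,\infty)$. Hence

$$\bar f''(y)-\bar f''(0)\le-c\,(y\wedge1),\qquad y\ge0. \tag{15}$$

Let $Z_1,\dots,Z_n$ be independent $\mathcal N(0,1/n)$ variables, independent of the sample. Put

$$S_j=\sum_{i<j}g_i+\sum_{i>j}Z_i,\qquad f_j(y)=\mathbb Ef(S_j+y).$$

Since $\beta_n\to0$, Lindeberg's theorem shows that $S_j\xrightarrow{d}Z$ along every sequence of indices $j$. So $f_j''\to\bar f''$ and $f_j'''\to\bar f'''$, uniformly in $j$ and $y$. Consequently (15) holds for every $f_j$, with a smaller $c$. Taylor's formula gives, for all real $y$,

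$$f_j(y)-f_j(0)-yf_j'(0)-\tfrac12y^2f_j''(0)\le-c\chi(y)+Cy_-^3.$$

The left-hand side is also at most $C|y|^3$ in absolute value. The first two moments of $g_j$ and $Z_j$ agree, so

$$\mathbb Ef(S)-\mathbb Ef(Z)=\sum_{j=1}^n\mathbb E\{f_j(g_j)-f_j(Z_j)\}\le-c\beta_n+Cn\,\mathbb E(g_1)_-^3+Cn^{-1/2}.$$

By (11), the last two terms are $o(k^{-1/2})$. Since $f$ is increasing and $\Delta\ge0$,

$$\mathbb Ef(Z)-\mathbb Ef(S-\Delta)\ge c\delta_n.$$

As $f$ has total variation one, the Kolmogorov distance between $S-\Delta$ and $Z$ is at least $c\delta_n$. With (12), this proves the theorem for $\widehat\xi^L$.

*Step 5: the M-estimator.* By (4) and the mean value theorem,

$$0\le\widetilde G^r-G^r\le\frac{(1-G)\widetilde G^{r-1}}k\le\frac{xu^{r-1}}n+\frac{\Theta^{r-2}}n\Big\{(1+x)\,r|G-u|+\frac xk\Big\}.$$

By (10), the first term integrates to $O(a/n)$. As in Step 2, the second has $L^2$ norm at most $C\omega/(n\sqrt k)$. By (13) and Chebyshev's inequality, outside an event of probability $O(1/k)$,

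$$0\le(\widehat\xi^L-\widehat\xi^M)/\sigma_n\le C/(r\sqrt k).$$

The two Kolmogorov distances therefore differ by $o(k^{-1/2})=o(\delta_n)$. $\square$

**Proof of Corollary 2.** Write

$$\log\frac{d_n^{\widehat\gamma}\widehat\xi^M}{\xi_{\tau_n'}}=(\widehat\gamma-\gamma)\log d_n+\log\frac{\widehat\xi^M}{\xi}+\log\frac{d_n^\gamma\,\xi}{\xi_{\tau_n'}}.$$

Since $\rho<0$, the function $|\mathcal A|$ is regularly varying with negative index, and $\mathcal U(z)=Cz^\gamma\{1+O(|\mathcal A(z)|)\}$ (de Haan and Ferreira, 2006, Section 2.3). Proposition 4 of DGS gives

$$\xi_\tau/q_\tau=\Gamma(1-\gamma)(\log2)^\gamma+O\big(|\mathcal A(1/(1-\tau))|+1-\tau\big).$$

So the third term is $O(k^{-1/2})$. By Theorems 1 and 2, the second term is $O_{\mathbb P}(k^{-1/2})$ if $\gamma<1/2$, and $O_{\mathbb P}(\sqrt{(\log k)/k})$ if $\gamma=1/2$. Since $\log d_n\ge\log k-O(1)$, both terms are $o_{\mathbb P}(k^{-1/2}\log d_n)$. The result follows on exponentiating, because $k^{-1/2}\log d_n\to0$. $\square$
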